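# How Limited Forecast Equilibria Depend on the Length of Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a finite discounted alternate-move game and ask how its limited forecast equilibria can vary with the players' lengths of foresight $n_1,n_2$. Let the discount factors be rational and below one, and let $n_1,n_2$ exceed a threshold that depends only on them. A function of $(n_1,n_2)$ with finitely many rational values is the long-run payoff of all equilibria of some game with rational payoffs if and only if it is computable in space $O(n_1+n_2)$. In particular, the limit of long foresight is uncomputable even when it exists. Above the same threshold, the longest equilibrium cycle in generic games with $m$ actions and foresight $n$ is $2^{\Theta(mn)}$ for large $m$, and all equilibria of a game may have cycles this long. The games used in the characterization are not generic, but their equilibria survive small perturbations on every finite range of foresight. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

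## 1. INTRODUCTION

Most models of bounded rationality contain a number that measures the bound: the size of an automaton, the length of a memory, or the depth of a search. The modeler seldom knows this number. It therefore matters what the theory says about how behavior changes with it.

In the theory of Jéhiel (1995), the number is the length of foresight. Two players move in turn. Player $i$ correctly predicts the $n_i$ moves that would follow each of his actions and ignores all later ones. The resulting equilibria, called $(n_1,n_2)$-solutions, exist and are cyclical. Jéhiel (1998) gives them a learning foundation in discounted games, and ends by suggesting that players might revise their lengths of foresight as they learn. Little is known about where such revisions lead. Jéhiel (1995) notes that more foresight need not help a player, and shows that in generic undiscounted $2\times2$ games some profile is a solution for all large $n_1,n_2$.

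This paper asks *which relations between foresight and outcome a single game can produce*. To keep equilibrium selection out of the answer, we require that all $(n_1,n_2)$-solutions give the same long-run payoff $F(n_1,n_2)$ after every history. Since the game is finite and distant payoffs are discounted, one might expect $F$ to be eventually constant, or at worst periodic.

Our main result is that, for rational data, finitely many outcomes, and foresight above an explicit threshold, there is exactly one restriction: $F$ must be computable with memory proportional to $n_1+n_2$. For instance, there is a game in which the players end up at the better of two outcomes precisely when $n_1$ is prime.

The same construction determines how long the cycles of solutions can be. This quantity enters the learning model of Jéhiel (1998), whose players must entertain all forecasting rules up to that cycle length. With $m$ actions and foresight $n$, the value printed there (footnote 6) is $m^{n+1}$. We show that the correct order is $2^{\Theta(mn)}$ for large $m$ and $n$.

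We know of no earlier characterization of this kind for a model of limited foresight. In spirit it resembles the indeterminacy theorem of Boldrin and Montrucchio (1986) for optimal growth. Backward induction in general-sum games is known not to converge in general (Kearns *et al.*, 2000; Zinkevich *et al.*, 2005), and Salizzoni *et al.* (2026) give a numerical example of erratic dependence on the horizon in a receding-horizon linear-quadratic game. The closest complexity results concern finite-horizon Markov decision problems. Balaji *et al.* (2019) prove EXPTIME-completeness when both the problem and a binary horizon are inputs, and Chatterjee and Ibsen-Jensen (2012) give lower bounds on the periods of optimal strategies. In our setting one deterministic game must serve for all horizons. Moreover, there is no last period from which to start a computation, so every solution has to be controlled.

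Several of our tools are borrowed. Logical gates are built from incentives, as in Daskalakis *et al.* (2009). Terminal payoffs are turned into flows by the potential transformation of Ng *et al.* (1999). Unequal discount factors are handled by an argument of the kind Lehrer and Pauzner (1999) use for zero-sum games. The computation is self-stabilizing in the sense of Dijkstra (1974). The count behind our upper bound on cycles is familiar from the study of products of simplices (Develin and Sturmfels, 2004; Postnikov, 2009).

Section 2 sets out the model and Section 3 states the results. Section 4 explains the construction. Section 5 discusses its scope, and Section 6 is a short conclusion. The Appendix contains the proofs.

## 2. THE MODEL

Players 1 and 2 have disjoint finite action sets $A_1,A_2$, discount factors $\delta_1,\delta_2\in(0,1)$, and lengths of foresight $n_1,n_2\ge1$. Player 1 moves at odd dates and player 2 at even dates. If $x_t$ is the action chosen at date $t$, player $i$ receives $u_i(x_{t-1},x_t)$ at that date. This payoff depends only on the pair of actions in force, so $u_i(x,y)=u_i(y,x)$. We write $j$ for the opponent of $i$, and
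$$m=\max_i|A_i|,\qquad n=\max_i n_i,\qquad \delta=\max_i\delta_i .$$

A *profile* is a sequence $\sigma=(\sigma^t)_{t\ge2}$, where $\sigma^t:A_j\to A_i$ if $i$ moves at $t$. A *path* of $\sigma$ starts at any date $t\ge1$ with any action of the player who moves then, and follows $\sigma$ afterwards. The *value* to player $i$ of answering $x$ by $y$ at date $t$ is
$$\sum_{k=0}^{n_i}\delta_i^k\,u_i(x_{t+k-1},x_{t+k}),\tag{1}$$
where $x_{t-1}=x$ and $x_t,x_{t+1},\dots$ is the path starting with $y$.

**DEFINITION 1.** A profile is an $(n_1,n_2)$-*solution* if $\sigma^t(x)$ maximizes (1) for all $t$ and $x$. It is *strict* if the maximizer is always unique. Its *cycle length* is the least even $k>0$ such that $\sigma^{t+k}=\sigma^t$ for all $t$.

This is Definition 3 of Jéhiel (1998), with the correct forecasts substituted out and the first action left arbitrary. A forecast at date $t$ begins with $\sigma^{t+1}$, so the cycle length of $\sigma$ is also that of the associated pair of forecasting rules.

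A game is *generic* at $(n_1,n_2)$ if, for each $i$, two streams of $n_i+2$ actions with the same first action in $A_j$ and different second actions never have the same value. All solutions are then strict. Genericity excludes the zeros of finitely many nonzero polynomials in the payoffs and discount factors, so it holds on an open dense set.

**LEMMA 1.** *Every game has an $(n_1,n_2)$-solution. If all its $(n_1,n_2)$-solutions are strict, then every game with sufficiently close payoffs and discount factors has the same $(n_1,n_2)$-solutions.*

Throughout, $n_0$ is the least integer such that
$$n_0\ge4\qquad\text{and}\qquad 8\,\delta^{n_0+1}<(1-\delta)^3.\tag{2}$$
It does not depend on the action sets or payoffs. For example, $n_0=6$ when $\delta=1/2$.

## 3. OUTCOMES AND LENGTHS OF FORESIGHT

### 3.1. *Long-Run Payoffs*

Learning theory predicts what is eventually played. We therefore describe a path by its *long-run payoff*, the limit of the averages of its payoff vectors.

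**DEFINITION 2.** A game *realizes* a function $F$ on $\{n_0,n_0+1,\dots\}^2$ if, for all $n_1,n_2\ge n_0$, every path of every $(n_1,n_2)$-solution has long-run payoff $F(n_1,n_2)$.

**PROPOSITION 1.** *Fix rational $\delta_1,\delta_2\in(0,1)$, and let $F$ take finitely many values in $\mathbb Q^2$. The following are equivalent.*

(a) *Some finite game with rational payoffs realizes $F$.*

(b) *Some deterministic Turing machine, given $n_1$ and $n_2$ in unary, computes $F(n_1,n_2)$ in space $O(n_1+n_2)$.*

*When* (b) *holds, the game can be chosen so that, for $n_1,n_2\ge n_0$, all solutions are strict and every path ends in a cycle of four actions that depends only on $F(n_1,n_2)$.*

The game can be computed from the machine and its space bound. This has a consequence for anyone who hopes to select among rational outcomes by letting foresight grow.

**COROLLARY 1.** *Fix rational $\delta_1,\delta_2\in(0,1)$. Consider the games with rational payoffs that realize a function which, for all large $n_1,n_2$, is constantly $(0,0)$ or constantly $(1,1)$. No algorithm determines, from such a game, which case holds.*

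### 3.2. *Cycles*

**PROPOSITION 2.** (i) *Every strict $(n_1,n_2)$-solution has cycle length at most $4^{mn}$.*

(ii) *There are absolute constants $c>0$ and $m_0$ with the following property. For all $\delta_1,\delta_2\in(0,1)$ and $m\ge m_0$, there is an $m\times m$ game in which, for all $n_1,n_2\ge n_0$, every $(n_1,n_2)$-solution is strict and has cycle length at least $2^{cmn}$.*

By Lemma 1, for each given $(n_1,n_2)$ the bound in (ii) holds on an open set of games, and hence for some generic games.

### 3.3. *Examples*

By Proposition 1, each of the following patterns occurs in some fixed game for all $n_1,n_2\ge n_0$.

1. Both players earn 1 if $n_1$ is prime, and 0 otherwise.
2. The player with the shorter foresight earns 1 and the other earns $-1$. Both earn 0 if $n_1=n_2$.
3. Both players earn 1 if $\lfloor\log_2\log_2 n_1\rfloor$ is even, and 0 otherwise.

In the third game, even averaging over the lengths of foresight produces no limit.

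## 4. GAMES THAT COMPUTE

Behavior at date $t$ is determined by behavior at the next $n$ dates. A solution can therefore be read as a computation that runs backward in time with a memory of order $n$. This is why (a) implies (b). For the converse, we must write to that memory and read from it using a fixed number of actions.

### 4.1. *Directed Games*

A *directed game* is given by a directed bipartite graph on $A_1\cup A_2$ in which every vertex has a successor and no two edges are opposite. Each edge carries payoffs $r_i(x,y)$, and each vertex carries terminal payoffs $\psi_i(x)$. Players must move along edges, and (1) is replaced by
$$\sum_{k=0}^{n_i}\delta_i^k\,r_i(x_{t+k-1},x_{t+k})+\delta_i^{n_i+1}\psi_i(x_{t+n_i}).\tag{3}$$

**LEMMA 2.** *For every directed game there is an alternate-move game with the same actions and discount factors that has the same solutions, and the same strict solutions, for all $n_1,n_2\ge n_0$. The two games have the same average payoff on every directed cycle on which $\psi_1,\psi_2$ vanish. Rational data yield rational payoffs.*

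The idea is to fine a player who leaves the graph. Since payoffs do not record who moved last, a fine for moving against an edge is a transfer to the opponent. The proof shows that no solution sustains an exchange of such transfers.

### 4.2. *Gates*

Our directed games have payoffs of three sizes.

- An edge is either *harmless* or *harmful*. A harmful edge costs the player who is not moving a large amount $B$.
- An edge pays the mover an integer *bonus*, which is zero if the edge is harmless.
- There are *small* edge payoffs and terminal payoffs, of absolute value at most $\eta=(1-\delta)/3$. They are zero unless specified. Together they contribute at most $1/3$ to (3) in absolute value.

If $R\ge0$ is an upper bound on the bonuses, we take
$$B=\frac{5R+4}{(1-\delta)\min_i\delta_i}.$$

There are three special vertices $z_0,z_2\in A_2$ and $z_1\in A_1$. For any other vertex $x$, let $z(x)$ be the one of $z_0,z_1$ that lies in the other action set. Each such $x$ is of one of two kinds.

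A *gate* $x$ is specified by disjoint sets $P(x)$ and $N(x)$, with $z(x)\notin N(x)$. It has harmless edges to $P(x)$, and harmful edges to $N(x)$ with distinct bonuses $1,\dots,|N(x)|$. If $z(x)\notin P(x)$, it also has a harmful edge to $z(x)$ with bonus $-1$. The set $N(x)$ is empty unless specified.

A *probe* $x$ has three edges: a harmless one, a harmful one with bonus 0, and a harmful one to $z(x)$ with bonus $-1$.

Let $W\subset\mathbb Q^2$ be a finite set of outcomes. The vertex $z_0$ leads only to $z_1$, and $z_1$ only to $z_2$. The vertex $z_2$ leads to gates $E_w$ ($w\in W$) and $E_*$. All these edges are harmless. We set $P(E_w)=P(E_*)=\{z_0\}$; the sets $N(E_w)$ are chosen later. The edge $z_2\to E_*$ pays $(-\eta,-\eta)$. The edge $z_2\to E_w$ pays $4\lambda w$, where $\lambda>0$ is a rational number with $4\lambda|w_i|<\eta$ for all $w$ and $i$. Thus the cycle
$$O_w=(z_0,z_1,z_2,E_w)$$
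has average payoff $\lambda w$.

Given a solution, call $x$ *safe* at date $t$ if the edge from $x$ to $\sigma^{t+1}(x)$ is harmless.

**LEMMA 3.** *Let $n_1,n_2\ge4$. In every solution of such a directed game:*

(i) *Moving to an unsafe vertex is never optimal. Hence a path from a safe vertex uses only harmless edges.*

(ii) *A gate $x$ is safe at $t$ if and only if, at $t+1$, some vertex of $P(x)$ is safe and no vertex of $N(x)$ is safe. The optimal move from $x$ is unique if at most one vertex of $P(x)$ is safe.*

### 4.3. *Networks*

A *network* is a finite set of binary variables, each with one equation. An *ordinary* variable $v$ has an equation that gives $v(\tau)$ as a Boolean function of some variables at step $\tau+1$. A *delay* variable $y$ has the equation
$$y(\tau)=b(\tau+\ell)\wedge\neg e(\tau+1)\wedge\dots\wedge\neg e(\tau+\ell).\tag{4}$$
Here $b$ and $e$ are variables, called the *source* and the *eraser*, and
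$$\ell=\Big\lceil\frac{n_i-s}{4}\Big\rceil+2\tag{5}$$
for a specified player $i$ and a specified $s\in\{0,1,2,3\}$. A *run* is a solution of the equations for $\tau=0,1,2,\dots$.

**DEFINITION 3.** A network with distinguished variables $(o_w)_{w\in W}$ *computes* $w$ at $(n_1,n_2)$ if, in every run, $o_w$ is identically 1, the other distinguished variables are identically 0, and each eraser equals 1 infinitely often.

**LEMMA 4.** *For every such network there is a directed game with the following properties whenever $n_1,n_2\ge4$ and the network computes $w$ at $(n_1,n_2)$.*

(i) *Every solution is strict, and all its paths end in $O_w$.*

(ii) *If a solution has cycle length $k$, then some run has $k$ as a period.*

*If the ordinary equations have boundedly many arguments, the number of vertices is at most proportional to the number of variables.*

The delay equation is where foresight matters. At a probe, a player chooses between two copies of a loop. Play in both copies follows the successive values of $b$, and leaves when $e=1$. If he foresees that play will leave, a small toll makes him prefer the second copy. Otherwise the copies give him exactly the same flow of payoffs, and his choice turns on the last action he can see. His present behavior thus reveals a bit written about $n_i$ dates later, however heavily that date is discounted.

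**LEMMA 5.** (i) *If $F$ satisfies* (b), *there is one network that computes $F(n_1,n_2)$ at every $n_1,n_2\ge n_0$.*

(ii) *For every $d\ge1$ there is a network with $O(d)$ variables and $O(1)$ arguments per equation such that, for all $n_1,n_2\ge4$, it computes $(0,0)$ and every period of every run is a multiple of $2^{d(n_1+n_2)}$. The implied constants are absolute.*

A run has no initial condition, so the network must correct itself. A variable that erases itself becomes a clock whose period is forced by the lengths of foresight. The clock divides the delayed bits into tapes, and a counter restarts the computation at regular intervals.

## 5. DISCUSSION

### 5.1. *On Genericity*

The two loops behind a probe have equal flows of payoffs, so our games are not generic. We do not claim that the whole function $F$ survives a perturbation. However, by Lemma 1, for every $N$ there is an open set of games, including generic ones, in which every path of every solution ends in $O_{F(n_1,n_2)}$ for all $n_0\le n_1,n_2\le N$. The open set depends on $N$, but the number of actions does not.

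### 5.2. *On the Supports in the Learning Process*

Jéhiel (1998) assumes that each player's support contains all forecasting rules with cycle at most $K$, where $K>K(n_1,n_2)$. The purpose is to ensure that the rules of a solution are available.

The value $K(n_1,n_2)=m^{n+1}$ does not ensure this. Two rules with cycles at most $K=m^{n+1}+1$ have a common cycle at most $K^2$. Take $\delta_1=\delta_2=1/2$, $n_1=n_2=6$, and $m$ so large that $2^{cmn}>K^2$. By Proposition 2(ii) and Lemma 1, there are generic games, with discount factors near $1/2$, in which no such pair of rules belongs to a solution.

Proposition 2(i) supplies a valid replacement for generic games, $K(n_1,n_2)=4^{mn}$. Only the constant in the exponent can be improved.

### 5.3. *On Discounting*

Lemmas 2 and 3 use $\delta<1$ to exclude unintended solutions, and $n_0$ tends to infinity as $\delta$ tends to one. The proofs of Proposition 2(i) and of the implication from (a) to (b) also apply without discounting. We have not proved the converse implication or the lower bound on cycles in that case.

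## 6. CONCLUSION

In discounted games, the dependence of limited forecast outcomes on long foresight is constrained only by the memory needed to compute it. Since the result covers every solution and every history, no rule for selecting among solutions can remove it. Predictions about the effect of more foresight must therefore rest on assumptions about the payoffs, such as genericity or a particular economic structure.

## APPENDIX

*Proof of Lemma 1.* Define the *state* of a profile at $t$ by
$$X_t=(t\bmod2;\ \sigma^t,\dots,\sigma^{t+n-1}).$$
The values (1) at date $t$ depend only on $X_{t+1}$. Breaking ties by a fixed order of the actions gives a map $\Phi$ on the finite set of states, such that any sequence satisfying $X_t=\Phi(X_{t+1})$ is a solution. A periodic orbit of $\Phi$, traversed backward, is such a sequence.

A profile is a solution exactly when each of its pairs $(\sigma^t,X_{t+1})$ satisfies finitely many weak inequalities, which are continuous in the payoffs and discount factors. There are finitely many possible pairs. After a small perturbation, violated inequalities remain violated, so no solution is created. Strict inequalities remain strict, so no strict solution is lost. Q.E.D.

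*Proof of Lemma 2.* On each edge put
$$\tilde r_i(x,y)=r_i(x,y)-\psi_i(x)+\delta_i\psi_i(y).$$
The discounted sum of $\tilde r_i$ over the horizon equals (3) minus $\psi_i(x_{t-1})$, a term the mover cannot affect. Let $\rho=\delta^{n_0+1}$, and choose a positive integer $M$ with $|\tilde r_i|\le2M\rho$ on all edges.

For an edge $x\to y$ with $y\in A_i$, set
$$u_i(x,y)=\tilde r_i(x,y)+M,\qquad u_j(x,y)=\tilde r_j(x,y)-M.$$
For a pair joined by no edge, set $u_1=u_2=-M$. This is well defined because there are no opposite edges. The terms $\pm M$ cancel around a directed cycle, which gives the claim about averages.

At each date, subtract $M$ from the mover's payoff, add $M$ to the other player's payoff, and divide both by $2M$. This changes no comparison. Player $i$'s payoff from a move is now within $\rho$ of a number $g_i$ given by the following table.

| Move | Mover | Other player |
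|---|---|---|
| along an edge | $0$ | $0$ |
| against an edge | $-1$ | $1$ |
| between vertices not joined | $-1$ | $0$ |

Take any solution of the alternate-move game. Along the path from $x$ at date $t$, let
$$G_i^t(x)=\sum_{k\ge0}\delta_i^k\,g_i(x_{t+k},x_{t+k+1}).$$
The normalized value of any move differs from the corresponding infinite sum of $g_i$ by at most $2\rho/(1-\delta)$. Put $\varepsilon=4\rho/(1-\delta)$.

If $i$ moves after $x$, comparison with a successor $y$ of $x$ gives $G_i^t(x)\ge\delta_iG_i^{t+1}(y)-\varepsilon$. If $j$ moves after $x$, then $g_i\ge0$ on that move, so $G_i^t(x)\ge\delta_iG_i^{t+1}(x_{t+1})$. Taking the infimum over dates and actions gives
$$G_i^t(x)\ge-\frac{\varepsilon}{1-\delta}.$$

Suppose $\delta_1\le\delta_2=\delta$; the other case is symmetric. Fix a path, abbreviate $G_i^t=G_i^t(x_t)$, and put $H^t=\sum_{k\ge0}\delta^kg_1(x_{t+k},x_{t+k+1})$. Comparing coefficients gives
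$$H^t=G_1^t+(\delta-\delta_1)\sum_{k\ge0}\delta^kG_1^{t+k+1}\ge-\frac{\varepsilon}{(1-\delta)^2}>-\frac12,$$
where the last inequality is (2). Also $G_2^t>-1/2$, and $H^t+G_2^t\le0$ because $g_1+g_2\le0$. Hence $|H^t|$ and $|G_2^t|$ are below $1/2$ at all dates. The integers
$$g_1(x_t,x_{t+1})=H^t-\delta H^{t+1},\qquad g_2(x_t,x_{t+1})=G_2^t-\delta G_2^{t+1}$$
therefore vanish. So every move prescribed by the solution follows an edge.

Finally, consider any profile that always follows edges. A move along an edge has normalized value at least $-\rho/(1-\delta)$, and any other move has value at most $-1+\rho/(1-\delta)$, which is strictly smaller. Moves along edges are ranked by (3). The profile is thus a solution, or a strict solution, of one game if and only if it is so of the other. Q.E.D.

*Proof of Lemma 3.* A player who moves to an unsafe vertex loses $B$ at the next date. His value is at most
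$$\frac{R}{1-\delta}+\frac13-B\min_i\delta_i<-\frac{4R+3}{1-\delta}.\tag{6}$$

Let $V^t$ be player 1's optimal value when he moves from $z_2$ at date $t$. If he chooses $E_*$, he moves from $z_2$ again at $t+4$. The part of that continuation which he sees at $t$ omits the last four edge payoffs counted in $V^{t+4}$, each at most $R+\eta$, and has a different terminal payoff. Therefore
$$V^t\ge-\eta+\delta_1^4\big(V^{t+4}-4(R+\eta)-2\eta\big)\ge\delta_1^4V^{t+4}-(4R+3).$$
The sequence $V^t$ is bounded, so $\inf_tV^t\ge-(4R+3)/(1-\delta)$. By (6), an unsafe successor of $z_2$ is never optimal. A safe successor of $z_2$ leads to $z_0$, so paths from $z_0,z_1,z_2$ use only harmless edges. These three vertices are always safe.

At any other vertex $x$, the move to $z(x)$ is now worth at least $-4/3$. With (6), this proves (i).

It follows that a move to a safe vertex is worth its bonus, up to an error of at most $1/3$. The mover therefore chooses a safe successor with the highest bonus. Since $z(x)$ is safe, (ii) follows from the definition of a gate. Q.E.D.

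*Proof of Lemma 4.* We give each variable a vertex in $A_2$, and identify "safe" with 1. Apart from the vertices of the variables and those of Section 4.2, all vertices introduced below are new.

*Step 1: Tests.* A *relay* is a gate with one vertex in $P$ and none in $N$. It is safe exactly when that vertex is safe at the next date.

Let $\varphi$ be a Boolean function of some variables, and let $q\ge3$. We build three layers of gates.

- For each argument $v$, take a relay $L_v^1$ leading to $v$, and a gate $L_v^0$ with $P=\{z(L_v^0)\}$ and $N=\{v\}$.
- For each assignment $a$ satisfying $\varphi$, take a gate $x_a$ with $P=\{z(x_a)\}$ and $N=\{L_v^{1-a(v)}:v\text{ an argument}\}$.
- Take one gate whose set $P$ consists of all the $x_a$.

Precede the last gate by a chain of $q-3$ relays, and call the first vertex a *test of $\varphi$ with lag $q$*. By Lemma 3, it is safe at $t$ exactly when $\varphi$ holds at $t+q$. At most one $x_a$ is safe at a time, so all choices within a test are strict.

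The vertex of an ordinary variable is a test, with lag 4, of the function in its equation. The set $N(E_w)$ consists of a test of $\neg o_w$ with lag 4.

*Step 2: Loops.* Let $y$ be a delay variable with data $b,e,i,s$. A *loop* consists of gates $h_a,\alpha_a,\beta_a,\gamma_a$ for $a=0,1$, and a gate $\omega$, with
$$P(h_a)=\{\alpha_0,\alpha_1,\omega\},\quad P(\alpha_a)=\{\beta_a\},\quad P(\beta_a)=\{\gamma_a\},\quad P(\gamma_a)=\{h_a\},$$
$$P(\omega)=\{z(\omega)\},\qquad N(\omega)=\{\beta_0,\beta_1\}.$$
The set $N(\beta_a)$ consists of a test of "$e=1$ or $b\ne a$" with lag $5+i-s\ge3$. The loop is entered through a chain of $s$ relays leading to $h_0$, or at $h_0$ itself if $s=0$.

At any date, either some $\beta_a$ is safe or neither is. One date earlier, $\alpha_a$ is safe in the first case and $\omega$ in the second. Hence $h_0$ and $h_1$ are always safe, and so are the $\gamma_a$ and the entry relays.

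Consequently $\beta_a$ is safe exactly when $e=0$ and $b=a$ at the date its test consults. Exactly one of $\alpha_0,\alpha_1,\omega$ is safe at a time, and all choices in the loop are strict. From $h_0$ or $h_1$, play leaves through $\omega$ if the consulted value of $e$ is 1. Otherwise it passes through $\alpha_a,\beta_a,\gamma_a,h_a$, where $a$ is the consulted value of $b$.

*Step 3: Reading a loop.* Take two copies of the loop, and a probe whose harmless edge enters the first and whose harmful edge with bonus 0 enters the second. In the first copy only, give player $i$ these small payoffs:

- $-\eta$ on the edges $h_a\to\omega$;
- terminal payoff $\eta$ at $h_1,\alpha_1,\beta_1,\gamma_1$;
- terminal payoff $-\eta$ at $h_0,\alpha_0,\beta_0,\gamma_0$.

The vertex $y$ is a gate. The set $N(y)$ consists of two tests of $e$, with lags 3 and 7. The set $P(y)$ consists of the probe if $i=2$, and of a relay leading to the probe if $i=1$.

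Consider $y$ at an even date $T$. The corresponding move from the probe is made at date $t=T+4-i$, by player $i$. Both entrances are safe, so he strictly prefers either of them to the edge with bonus $-1$.

In either copy, play branches to $\alpha_0$, $\alpha_1$ or $\omega$ at dates $t+s+1+4k$, $k=0,1,\dots$, until it leaves. Branching number $k$ consults $b$ and $e$ at date
$$(t+s+3+4k)+(5+i-s)=T+4(k+3).$$
The branchings within the player's horizon are those with $k<D$, where $D=\lceil(n_i-s)/4\rceil\ge1$.

The paths in the two copies correspond vertex by vertex, and they merge at $z(\omega)$ if they leave. If they reach $\omega$ within the horizon, the toll makes the first copy strictly worse. Otherwise, the value of the first copy minus that of the second is $\pm\eta\delta_i^{n_i+1}$, with the plus sign exactly when $b=1$ at date $T+4(D+2)$.

So the choice at the probe is strict. The probe is safe exactly when $e=0$ at dates $T+12,T+16,\dots,T+4(D+2)$ and $b=1$ at the last of them. For $y$ to be safe, the two tests in $N(y)$ require in addition that $e=0$ at $T+4$ and $T+8$. This is (4) with $\ell=D+2$, one step being four dates.

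*Step 4: Conclusion.* The dates above place every vertex consistently in $A_1$ or $A_2$, and the graph has no opposite edges. For each $t_0\in\{2,4\}$, the safety of the variables at dates $t_0+4\tau$ forms a run. This proves (ii).

Since the network computes $w$, the safe successors of $z_2$ are always $E_w$ and $E_*$. Both lead to $z_0$, and $E_w$ pays strictly more. So every choice in the solution is strict, and a path that reaches $z_0$ or $z_1$ ends in $O_w$.

After its first move, any path uses only harmless edges. The only directed cycles of harmless edges lie inside loops or pass through $z_0$, because in every test the edges from the $x_a$ to the gates $L_v^0,L_v^1$ are harmful. A path that stayed in a loop forever would consult consecutive steps of one run and always find $e=0$, contrary to Definition 3. This proves (i).

Each equation with boundedly many arguments, and each gate $E_w$, uses boundedly many vertices. Q.E.D.

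*Proof of Lemma 5.*

*Step 1: Lines and clocks.* Call a relation of the form (4), for any $\ell$, a *line of length $\ell$*. If the output of one line is the source of another with the same eraser, the result is a line whose length is the sum of the two. A line of length 1 is an ordinary equation. The lengths (5) for $s=0,1,2,3$ add up to $n_i+8$. Fix $d\ge1$ and put
$$p=d(n_1+n_2+16)+2.$$
We can then build lines of lengths $n_i+8$, $p-2$ and $p-1$ from $O(d)$ variables, by a design that does not depend on $n_1,n_2$.

Take a line of length $\ell$ whose source is constantly 1 and whose eraser is its own output $\theta$. Then $\theta(\tau)=1$ exactly when $\theta$ vanishes at the next $\ell$ steps. Every $\ell+1$ consecutive steps contain a 1, and no two 1's are within $\ell$ steps of each other. So in every run $\theta$ equals 1 exactly once every $\ell+1$ steps. We call it a *clock*. Let $\theta$ be a clock of period $p$, and $\theta_i$ a clock of period $n_i+9$.

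*Step 2: Memory.* Add the ordinary equations
$$\pi(\tau)=\pi(\tau+1)+\theta(\tau+1)\bmod2,\qquad e_a(\tau)=\theta(\tau+1)\wedge[\pi(\tau+1)=a]\quad(a=0,1).$$
The variables $e_0$ and $e_1$ equal 1 in turn, at intervals of $p$ steps.

For a variable $b$, let $y_a$ be the output of a line of length $p-2$ with source $b$ and eraser $e_a$. In any $p-2$ consecutive steps, at least one of these two erasers vanishes throughout. Hence
$$y_0(\tau)\vee y_1(\tau)=b(\tau+p-2).$$
With a bounded number of copying variables, an ordinary equation for step $\tau$ can thus use $b(\tau+p-1)$, $b(\tau+p)$ and $b(\tau+p+1)$. The only erasers we use are the three clocks and $e_0,e_1$. Each equals 1 infinitely often.

*Step 3: Sweeps.* Read the steps in order of *decreasing* $\tau$; in the rest of this proof, "first" and "preceding" refer to that order. Divide the steps into *sweeps* of $p$ steps, so that $\tau$ is last in its sweep when $\theta(\tau+1)=1$, and first when $\theta(\tau+2)=1$. Regard the steps of a sweep as the cells of a tape. Every sweep is preceded by infinitely many others. The sweep containing $\tau=0$ may be incomplete, which does not matter.

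Let a fixed number of ordinary variables encode a symbol $S(\tau)$ from a finite alphabet. By Step 2, we may let $S(\tau)$ be any function of:

- the symbol just written, $S(\tau+1)$;
- the contents of the current cell and its neighbors in the preceding sweep;
- whether the current cell is first or last;
- the bits $\theta_1(\tau+1)$ and $\theta_2(\tau+1)$.

Let each symbol contain a digit in base $C\ge2$ and a carry bit. They are obtained by adding an incoming carry to the cell's previous digit. The incoming carry is 1 at the first cell, and is the carry bit of $S(\tau+1)$ elsewhere. In every run, the $p$ digits then form a counter that increases by one modulo $C^p$ at each sweep.

*Step 4: Proof of* (ii). Take $C=2$, no other contents for the symbols, and $W=\{(0,0)\}$ with its distinguished variable constantly 1. If $k$ is a period of a run, so is $kp$. The counter then repeats after $k$ sweeps, so $2^p$ divides $k$.

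*Step 5: Proof of* (i). Take $d=2$, and let $W$ be the range of $F$. Since $p\ge2(n_i+9)$, any $p$ consecutive values of $(\theta_1,\theta_2)$ contain at least two 1's of each clock. The gaps reveal $n_1$ and $n_2$. By (b), and by enlarging the tape alphabet, there is a one-tape machine $\mathcal M$ that, started on any such string with its ends marked, halts with the answer $F(n_1,n_2)$ without leaving the $p$ cells. Its halting state records the answer, and a halted configuration never changes.

A *work symbol* records the contents of one cell of $\mathcal M$, together with the machine's state if the head is there. One step of $\mathcal M$ determines each work symbol from the previous work symbols of that cell and its neighbors. Choose $C$ greater than the number of work symbols. A halting computation repeats no configuration before it halts, so it passes through fewer than $C^p$ configurations.

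Add three fields to $S(\tau)$.

- A *restart bit*. At the first cell it equals the carry bit of $S(\tau+1)$. Elsewhere it is copied from $S(\tau+1)$. It is thus 1 throughout a sweep that follows an overflow of the counter, and 0 in all other sweeps.
- A *work symbol*. A restart sweep writes the initial configuration of $\mathcal M$, with the bits $\theta_1(\tau+1),\theta_2(\tau+1)$ as input. Every other sweep performs one step of $\mathcal M$.
- An *answer* in $W$. If the new work symbol contains a halting state, this field is that state's answer. Otherwise it is copied from $S(\tau+1)$.

In every run, a restart occurs once every $C^p$ sweeps. Each sweep is preceded by a restart, so it holds a configuration of a correctly started computation. Every halting state that appears therefore carries the answer $F(n_1,n_2)$. Each step is also preceded by a completed computation. The answer field thus equals $F(n_1,n_2)$ at all steps. Let $o_w(\tau)=1$ exactly when the answer at $\tau+1$ is $w$. Q.E.D.

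*Proof of Proposition 1.* Suppose (b) holds. Apply Lemmas 5(i), 4 and 2 in that order. For $n_1,n_2\ge n_0$, all solutions of the resulting game are strict and all their paths end in $O_{F(n_1,n_2)}$. This cycle has average payoff $\lambda F(n_1,n_2)$. Dividing all payoffs by $\lambda$ gives (a) and the last assertion.

Suppose (a) holds. It suffices to compute the long-run payoff of one path of one solution. Since the game is fixed, a state as in the proof of Lemma 1 takes $O(n)$ bits. Each player's values (1) are rationals with a common denominator and $O(n)$ bits. So $\Phi$ is computable in space $O(n)$.

There are $2^{O(n)}$ states. Using counters of $O(n)$ bits, iterate $\Phi$ that many times to reach a periodic state, and then find its period $k$. This orbit defines a solution of period $k$. Any $\sigma^t$ can be recomputed from $t\bmod k$ by iterating $\Phi$.

Along a path, the pair $(t\bmod k,x_t)$ evolves deterministically in a set of at most $km$ elements. Follow it for $km$ dates, and then add up the payoffs until the pair recurs. The sums and the number of terms have $O(n)$ bits, and their ratio is $F(n_1,n_2)$. Q.E.D.

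*Proof of Corollary 1.* Given a Turing machine, let $F(n_1,n_2)=(1,1)$ if it halts on the empty input within $n_1$ steps, and $(0,0)$ otherwise. From the given machine we can compute a linear-space machine for $F$, together with its space bound. Every step of the construction above is effective, so we can compute a game realizing $F$. The eventual value of $F$ is $(1,1)$ exactly when the given machine halts. An algorithm as in the statement would therefore decide the halting problem. Q.E.D.

*Proof of Proposition 2.* (i) In a strict solution, $\sigma^t(x)$ is the unique maximizer over $y$ of $u_i(x,y)+Q(y)$, for a function $Q$ that depends on $t$ but not on $x$. We count the maps $A_j\to A_i$ of this form.

Let $f\ne f'$ be two such maps, and suppose that each action has as many preimages under $f$ as under $f'$. Sum the optimality inequalities for $f$ against $f'$ over all $x$. The terms in $Q$ cancel, leaving
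$$\sum_xu_i(x,f(x))>\sum_xu_i(x,f'(x)).$$
Exchanging $f$ and $f'$ gives the opposite inequality, a contradiction. So such a map is determined by its numbers of preimages, and there are at most
$$\binom{|A_1|+|A_2|-1}{|A_i|-1}\le2^{2m-1}$$
of them.

A strict solution therefore visits at most $2\cdot2^{(2m-1)n}\le4^{mn}$ states, and it satisfies $X_t=\Phi(X_{t+1})$. For some positive $k\le4^{mn}$, the equality $X_t=X_{t+k}$ holds for arbitrarily large $t$. Applying $\Phi$ extends it to all $t$. The number $k$ is even because states record the parity of the date.

(ii) Lemmas 5(ii) and 4 give a directed game with at most $m_0d$ vertices, for an absolute constant $m_0$. Given $m\ge m_0$, take $d=\lfloor m/m_0\rfloor\ge m/(2m_0)$. Add gates $x$ with $P(x)=\{z(x)\}$ until each player has $m$ actions. These gates have one outgoing edge and no incoming edge, so they affect nothing else. Now apply Lemma 2. For $n_1,n_2\ge n_0$, every solution is strict, and its cycle length is a multiple of
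$$2^{d(n_1+n_2)}\ge2^{mn/(2m_0)}.$$
Q.E.D.
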